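\documentclass[12pt,oneside]{article}
\usepackage{amsmath,amssymb}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eqd}{\overset{d}{=}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}

\begin{document}

\title{{\bf Unique factorization of singular scatter distributions\\ without large Gaussian projections}\\
{\small (Running title: \textbf{Factorization of scatter distributions})}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\small {\bf Abstract.} The singular Wishart and Riesz distributions on real symmetric matrices are laws of scatter matrices $S=\xi_1\xi_1^T+\dots+\xi_k\xi_k^T$ of independent vectors of $\R^r$, and such a representation is in general not unique. We study the factorization of the law of $S$ when the $\xi_i$ have arbitrary laws, which may be taken symmetric. If no $\xi_i$ has a Gaussian (possibly degenerate) projection on a subspace of codimension at most $2k-2$, then the law of $S$ determines the laws of the $\xi_i$ up to order. If $k\geq2$ and the same condition holds with $k^4$ in place of $2k-2$, then every convolution factor of the law of $S$ is a translate of the law of a partial sum. Without any condition, every factor agrees with such a translate after compression to a subspace of codimension at most $2k^2$, and here the order $k^2$ is optimal. No density and no moments are assumed.}

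\section{Introduction}

The Wishart distribution belongs both to the analysis on symmetric cones and to statistics, where it is the law of the scatter matrix of a Gaussian sample. The Riesz measures of Gindikin (\cite{Gi}, \cite{FK}) extend it on the analytic side. With a statistical interpretation in view, Hassairi and Lajmi (\cite{HL}) wrote the singular ones as explicit convolution products of measures on the boundary of the cone. Related descriptions on homogeneous cones are due to Ishi (\cite{Is}) and to Graczyk and Ishi (\cite{GI}). For real symmetric matrices, these descriptions show that a Riesz distribution of rank $k$ is the law of
$$S=\xi_1\xi_1^T+\dots+\xi_k\xi_k^T,$$
where the $\xi_i$ are independent vectors of $\R^r$, each with a Gaussian projection on a hyperplane. This raises two inverse questions, which make sense for any independent observations. Does the law of $S$ determine the laws of the observations? And can $S$ be split into independent parts otherwise than by splitting the sample?

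For Riesz distributions uniqueness fails, since two observations can exchange part of their shape parameters. Such failures are the rule in the arithmetic of probability laws (see \cite{LO}). The positive results we know of concern a single observation. L\'evy (\cite{Le}) proved that the Wishart distribution with one degree of freedom is indecomposable when $r\geq 2$, and Shanbhag (\cite{S74}, \cite{S76}) extended this result. It has recently been used to show that one Gaussian observation with unknown covariance cannot be thinned (\cite{DN}). We are not aware of an earlier result for $k\geq2$ observations with arbitrary laws.

We show that, in high dimension, Gaussian projections are the only obstruction. The observations may be taken symmetric, because $S$ does not see their signs. Let $\nu(\xi)$ be the least codimension of a subspace on which the projection of $\xi$ is Gaussian, degenerate Gaussian laws included. If $\nu(\xi_i)>2k-2$ for all $i$, then the law of $S$ determines the laws of the $\xi_i$ up to order (Theorem \ref{unique}). If $k\geq2$ and $\nu(\xi_i)>k^4$ for all $i$, then the convolution factors of the law of $S$ are, up to translation, exactly the laws of the partial sums. This law then has a unique factorization into indecomposable laws (Theorem \ref{main}). Both hypotheses require $r$ to exceed the stated bound. When it does, they hold for instance for all bounded or discrete laws whose support spans $\R^r$. With no hypothesis, a factor is still a translate of a partial sum after compression to a subspace of codimension at most $2k^2$ (Theorem \ref{partial}), and this applies to the Riesz distributions. We treat only real symmetric matrices, and we do not claim that the bounds $2k-2$ and $k^4$ are optimal.

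The proofs have two parts. First, the expected minors of a random matrix of small rank are collected in a polynomial with coefficients in an exterior algebra, so that convolution becomes multiplication. Expected minors were used by Shanbhag (\cite{S88}) for Gindikin's theorem, and by Marcus, Spielman and Srivastava (\cite{MSS}) for sums of independent matrices of rank one. Comparing the roots of these polynomials, we find that a certain quotient of Laplace transforms has a gradient of small rank. Second, such a function is constant on large affine subspaces, along which its second derivatives obey a Riccati equation. Unless the quotient is constant, this equation produces a Gaussian projection.

\section{Preliminaries}

We fix the notation and recall the Riesz distributions. We then prove the algebraic and differential results on which Section 3 rests.

Let $V$ be the space of real symmetric $r\times r$ matrices, with $\langle x,y\rangle=\tr(xy)$ and identity $e$, and let $\Omega$ be the cone of positive definite matrices. For a subspace $K$ of $\R^r$, we denote by $\Pi_K$ the orthogonal projection on $K$ and by $V(K)$ the space of elements of $V$ with range in $K$. We write $x_K=\Pi_Kx\Pi_K$ for the compression of a matrix and $\xi_K=\Pi_K\xi$ for the projection of a vector.

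For a random matrix $X$ in $\overline\Omega$, the Laplace transform $L_X(\theta)=\E\exp\langle\theta,X\rangle$ is positive and analytic on $-\Omega$. For $\theta\in-\Omega$, let $X^\theta$ have the law of $X$ multiplied by $\exp\langle\theta,x\rangle/L_X(\theta)$. As $\theta\to0$ in $-\Omega$, we have $L_X(\theta)\to1$ and $X^\theta\to X$ in law.

All random vectors are assumed symmetric, so that the law of $\xi\xi^T$ determines that of $\xi$. This is no restriction, since one may multiply $\xi$ by an independent random sign. We write $L_\xi=L_{\xi\xi^T}$, and we let $\xi^\theta$ have the law of $\xi$ multiplied by $\exp(v^T\theta v)/L_\xi(\theta)$. This vector is symmetric and has exponential moments of all orders. Its covariance is
$$\omega_\xi(\theta)=\nabla\log L_\xi(\theta).$$
A \emph{sample} is a finite family $\xi_1,\dots,\xi_k$ of independent symmetric vectors, not necessarily with the same law. We then write $L_i$ and $\omega_i$ for $L_{\xi_i}$ and $\omega_{\xi_i}$, and
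$$S_I=\sum_{i\in I}\xi_i\xi_i^T,\qquad S=S_{\{1,\dots,k\}}.$$

The \emph{non-Gaussian dimension} $\nu(\xi)$ is the least codimension of a subspace $K$ such that $\xi_K$ is Gaussian, possibly degenerate. For example, $\nu(\xi)=r$ if $\xi$ is bounded or discrete and its support spans $\R^r$, or if $\xi$ is rotation invariant and not Gaussian. By Cram\'er's theorem, the same holds if the coordinates of $\xi$ are independent and not Gaussian. If $\xi_K$ is regarded as a vector of $K$, then clearly
\begin{equation}\label{nu1}
\nu(\xi)\leq\nu(\xi_K)+\codim K.
\end{equation}
Grassmannians are compact and limits of Gaussian laws are Gaussian. Hence $\nu$ is lower semicontinuous for convergence in law, and
\begin{equation}\label{nu2}
\nu(\xi^\theta)\geq\nu(\xi)\quad\text{for all $\theta\in-\Omega$ close enough to $0$.}
\end{equation}

Let $\Delta_s$ be the generalized power. The Riesz measure $R_s$, with Laplace transform $\Delta_s(-\theta^{-1})$, exists if and only if
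\begin{equation}\label{Xi}
s_i=u_i+\tfrac12\#\{p<i:\ u_p>0\},\qquad 1\leq i\leq r,
\end{equation}
for some $u\in[0,\infty[^r$ (\cite{FK}, Theorem VII.3.2). By Theorems 3.2 and 3.4 of \cite{HL}, applied to blocks of rank one, the Riesz distribution $\exp(-\tr x)R_s(dx)$ is the law of $\sum_{i:\,u_i>0}\tau_i\tau_i^T$. Here the $\tau_i$ are independent and have independent coordinates. The first $i-1$ coordinates of $\tau_i$ vanish, the square of the $i$-th is gamma with shape $u_i$, and the others are $N(0,\frac12)$. Thus $\nu(\tau_i)\leq1$.

\medskip
We now introduce the algebra. In the real exterior algebra with generators $\psi_1,\dots,\psi_r,\bar\psi_1,\dots,\bar\psi_r$, let $\cA_n$ be the span of the products of $2n$ generators. Then $\cA=\bigoplus_{n=0}^r\cA_n$ is a commutative graded algebra, in which the elements of $\cA_n$ are said to have degree $n$. For $x\in V$, put
$$\widehat x=\sum_{p,q}x_{pq}\psi_p\bar\psi_q\in\cA_1.$$
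Diagonalizing $x$, one sees that $\widehat x^{\,n}=0$ for $n>\rank x$.

Let $\iota$ be the algebra homomorphism from the power series in $\delta\in V$ to $\cA$ which sends $\langle x,\delta\rangle$ to $\widehat x$. If $X\in\overline\Omega$ has rank at most $j$, then
\begin{equation}\label{iota}
\iota\left(\frac{L_X(\theta+\delta)}{L_X(\theta)}\right)=\sum_{n=0}^j\frac1{n!}\,\E\big(\widehat{X^\theta}\big)^n .
\end{equation}
To $X$, $j$ and $\theta$ we attach the monic polynomial
$$P_X(T)=\sum_{n=0}^j\frac{T^{j-n}}{n!}\,\E\big(\widehat{X^\theta}\big)^n\in\cA[T].$$
It is homogeneous when $T$ is given degree one, and its coefficient of $T^{j-1}$ is $\widehat{x}$ with $x=\nabla\log L_X(\theta)$. By (\ref{iota}), $P_{X+Y}=P_XP_Y$ for independent $X$ and $Y$, the bounds on the ranks being added. For $X=\xi\xi^T$ and $j=1$, we have $P_X=T+\widehat{\omega}_\xi$.

The first point below is the linear Lefschetz lemma. The third is in the spirit of Almkvist's bound for the trace of a nilpotent matrix over a ring (\cite{Al}).

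\begin{proposition}\label{alg}
i) Let $x\in V$. If $\widehat x\,\epsilon=0$ for some nonzero $\epsilon\in\cA_n$, then $\rank x\leq2n$.

ii) Let $P,P'\in\cA[T]$ be monic and homogeneous of degrees $j$ and $l$, with $PP'=\prod_{i=1}^{j+l}(T+w_i)$ and $w_i\in\cA_1$. There exist a set $I$ of $j$ indices and a nonzero homogeneous $\epsilon\in\cA$ of degree at most $jl$ such that
$$\epsilon\Big(P-\prod_{i\in I}(T+w_i)\Big)=0.$$

iii) Let $M$ be an $n\times n$ matrix with entries in $\cA_1$ such that $\prod_{i=1}^j(M+w_i)=0$, with $w_i\in\cA_1$. There exist indices $i_1,\dots,i_n$ and a nonzero homogeneous $\epsilon\in\cA$ of degree at most $n(j-1)$ such that
$$\epsilon\,(\tr M+w_{i_1}+\dots+w_{i_n})=0.$$
\end{proposition}

\begin{proof}
i) Let $\rho=\rank x$. After a change of generators, $\widehat x$ is a symplectic form in $2\rho$ of them. In the exterior algebra of these $2\rho$ generators, multiplication by $\widehat x$ is injective on the $p$-forms for $p<\rho$ (\cite{Hu}, Proposition 1.2.30). Expanding $\epsilon$ in the monomials of the other generators, we see that $2n<\rho$ would give $\widehat x\epsilon\neq0$.

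ii) We prove this for every nonzero commutative graded ring $\mathcal B$ in place of $\cA$, by induction on $j+l$. If $jl=0$, take $\epsilon=1$. Otherwise let $b=P(-w_1)$, which has degree $j$.

If $b=0$, then $T+w_1$ divides $P$. We cancel this monic factor and apply the case $(j-1,l)$.

If $b\neq0$, we use $bP'(-w_1)=0$. Over the nonzero graded ring $\mathcal B/\mathrm{Ann}(b)$, the polynomial $T+w_1$ divides $P'$. We cancel it and apply the case $(j,l-1)$. This gives a set $I$ and a homogeneous $\epsilon_1\notin\mathrm{Ann}(b)$ of degree at most $j(l-1)$, and $\epsilon=b\epsilon_1$ has the required properties.

iii) On the $n$-th tensor power of the $\cA$-module $\cA^n$, let $M_\alpha$ act as $M$ on the factor number $\alpha$. These operators commute, and the alternating tensor $f_0\neq0$ satisfies $(M_1+\dots+M_n)f_0=(\tr M)f_0$. Given $f_{\alpha-1}\neq0$, apply to it $M_\alpha+w_1$, $M_\alpha+w_2,\dots$ in turn, and let $f_\alpha$ be the last nonzero tensor in this sequence. At most $j-1$ operators have been applied, and $(M_\alpha+w_{i_\alpha})f_\alpha=0$ for some $i_\alpha$. By commutativity, $f_n$ satisfies $M_\alpha f_n=-w_{i_\alpha}f_n$ for all $\alpha$, and also $(M_1+\dots+M_n)f_n=(\tr M)f_n$. We take for $\epsilon$ a nonzero coordinate of $f_n$.
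\end{proof}

We will often use the following fact, which holds because a nonzero analytic minor vanishes on a closed nowhere dense set.

\medskip
\noindent$(*)$ \emph{Consider finitely many analytic matrix functions on a connected open set. If at each point one of them has rank at most $n$, then one of them has rank at most $n$ everywhere.}
\medskip

Let $h$ be analytic on a connected open subset of $V$, and let $m$ be the largest rank of the symmetric matrix $A=\nabla h$. The points where the rank is $m$ will be called \emph{regular}. They form a dense open set.

Fix a regular point $\theta$ and put $K=\ker A(\theta)$. When $1\leq m<r$, we use an orthonormal basis adapted to $K^\perp\oplus K$ and write
$$A(\theta)=\begin{pmatrix}a&0\\0&0\end{pmatrix},\qquad\delta=\begin{pmatrix}x&y^T\\y&t\end{pmatrix},$$
with $a$ invertible of order $m$. The entries of $x$, $y$ and $t$ are given the weights $2$, $1$ and $0$. On the space of the blocks $y$, we use the scalar product $(y,y')=\tr(y^Ty')$ and the symmetric operators $\Gamma_ty=tya^{-1}$. The trace of an operator on this space is denoted by $\Tr$. Point iii) below comes from a classical lemma on degenerate gradient maps (see \cite{HN}).

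\begin{proposition}\label{leaf}
i) For small $t\in V(K)$, we have $A(\theta+t)=A(\theta)$ and $h(\theta+t)=h(\theta)$.

ii) Suppose $1\leq m<r$. There are symmetric operators $Q_t$, analytic in $t$, such that
\begin{equation}\label{exp}
h(\theta+\delta)=h(\theta)+\langle a,x\rangle+(Q_ty,y)+\text{terms of weight at least }3 .
\end{equation}
With $Q=Q_0$ and $D(t)=\det(\mathrm{Id}-\Gamma_tQ)$, we have for small $t$ and all $t'\in V(K)$
\begin{equation}\label{ric}
\partial_{t'}Q_t=Q_t\Gamma_{t'}Q_t,\qquad Q_t=Q(\mathrm{Id}-\Gamma_tQ)^{-1},\qquad\partial_{t'}\log D(t)=-\Tr(\Gamma_{t'}Q_t).
\end{equation}

iii) Let $g$ be analytic on a Euclidean space, with $g(0)=0$ and $\nabla g(0)=0$. If its Hessian has rank at most $n$ everywhere, then $g$ vanishes on a subspace of codimension at most $n$.
\end{proposition}

\begin{proof}
i) Near $\theta$, the orthogonal projection $\Pi$ on $\ker A$ is smooth. Differentiating $A\Pi=0$ gives $\Pi\,dA[\delta]\,\Pi=0$ for all $\delta$. Since $dA$ is the Hessian of $h$, it is self-adjoint, so that $dA[\Pi t\Pi]=0$. Thus $A$, and with it $\Pi$, is constant along the integral curve of the vector field $\Pi t\Pi$ through $\theta$. For $t\in V(K)$, this curve is therefore $z\mapsto\theta+zt$. By analyticity, $A(\theta+t)=A(\theta)$ on a ball of $V(K)$. Since $\langle A(\theta),t\rangle=0$, the function $h$ is constant there.

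ii) The expansion (\ref{exp}) follows from i). In blocks,
$$dh=\langle A_{11},dx\rangle+2(A_{21},dy)+\langle A_{22},dt\rangle.$$
At $x=0$ we thus have
$$A_{11}=a+O(|y|),\quad A_{21}=Q_ty+O(|y|^2),\quad\langle A_{22},t'\rangle=(\partial_{t'}Q_t\,y,y)+O(|y|^3).$$
As $A$ has rank $m$, we have $A_{22}=A_{21}A_{11}^{-1}A_{21}^T$. The terms of second order in $y$ give $(\partial_{t'}Q_t\,y,y)=(Q_ty,\Gamma_{t'}Q_ty)$, which is the first formula. Solving this equation along $z\mapsto zt$ gives the second, and the third follows.

iii) Let $v$ be a point where the Hessian has maximal rank, and let $N_v$ be its kernel. Near $v$, the image of $\nabla g$ and its fibre through $v$ are submanifolds. At each point of the fibre, the tangent space of the fibre is the kernel of the Hessian. This is the orthogonal complement of the tangent space of the image at $\nabla g(v)$, so it equals $N_v$. The fibre therefore contains a neighbourhood of $v$ in $v+N_v$. By analyticity, $g(v+w)=g(v)+\langle\nabla g(v),w\rangle$ for all $w\in N_v$. It remains to let $v\to0$ along a sequence for which $N_v$ converges.
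\end{proof}

For small $t_0\in V(K)$, the point $\theta+t_0$ is regular, with the same $K$ and $a$. By (\ref{ric}), the function $D$ attached to this point is $D(t_0+\cdot)/D(t_0)$.

The next proposition links the two previous ones.

\begin{proposition}\label{link}
Let $\xi_1,\dots,\xi_j$ be a sample, let $X\in\overline\Omega$ have rank at most $j$, and put $h=\log(L_X/L_1\cdots L_j)$. Suppose that $1\leq m<r$, and let $\theta$ be a regular point. Then there exist $i_1,\dots,i_{2m}\in\{1,\dots,j\}$ such that
$$\rank\Big(\nabla\log D(0)+\sum_{\alpha=1}^{2m}\omega_{i_\alpha}(\theta)_K\Big)\leq4m(j-1).$$
\end{proposition}

\begin{proof}
We construct $\cA$ in the adapted basis. Let $\Psi_1$ be the column of length $2m$ made of the $\psi_p$ and then the $\bar\psi_p$ with $p\leq m$. Let $\Psi_2$ be the similar column for $p>m$. The real matrices $a^{\pm1}$ and $q^T$ below act on such columns by acting on each half. Let
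$$J=\frac12\begin{pmatrix}0&\mathrm{Id}\\-\mathrm{Id}&0\end{pmatrix}.$$
On columns of $1$-forms, the pairing $v^TJv'$ is symmetric.

Write $Q=\sum_\beta\lambda_\beta(\cdot,q_\beta)q_\beta$ and put $v_\beta=q_\beta^T\Psi_2$. The definition of $\iota$ gives
$$\iota\langle a,x\rangle=\Psi_1^TJa\Psi_1,\qquad\iota(y,q_\beta)=\Psi_1^TJv_\beta=v_\beta^TJ\Psi_1,\qquad\iota(q_\beta,\Gamma_tq_\gamma)=v_\beta^TJa^{-1}v_\gamma.$$
Set $B=\sum_\beta\lambda_\beta v_\beta v_\beta^TJ$ and $M=a^{-1}B$. These are matrices of order $2m$ whose entries lie in $\cA_1$ and involve only $\Psi_2$. For $n\geq1$,
$$(Q(\Gamma_tQ)^{n-1}y,y)=\sum\lambda_{\beta_1}\cdots\lambda_{\beta_n}(y,q_{\beta_1})(q_{\beta_1},\Gamma_tq_{\beta_2})\cdots(q_{\beta_{n-1}},\Gamma_tq_{\beta_n})(q_{\beta_n},y),$$
and the image of this polynomial by $\iota$ is $\Psi_1^TJaM^n\Psi_1$.

Let $\mathcal I$ be the ideal spanned by the monomials with at least three factors from $\Psi_1$. It contains the images of the terms of weight at least $3$. By (\ref{exp}) and (\ref{ric}),
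$$\iota\big(\exp(h(\theta+\delta)-h(\theta))\big)\equiv1+\sum_{n\geq0}\Psi_1^TJaM^n\Psi_1\pmod{\mathcal I},$$
where the term of index $n$ has degree $n+1$. The product of the left side with $\prod_i(1+\widehat{\omega}_i)$ is the element (\ref{iota}), which has no component of degree $j+1$. Let $w_i\in\cA_1$ be the element attached to $\omega_i(\theta)_K$. In degree $j+1$, the terms with exactly two factors from $\Psi_1$ give
\begin{equation}\label{quad}
\Psi_1^TJa\prod_{i=1}^j(M+w_i)\,\Psi_1=0 .
\end{equation}
The matrices $Ja$ and $JB$ are antisymmetric, the second because the entries of $v_\beta$ anticommute. Hence so is $JaM^n=JB(Ja)^{-1}JB\cdots JB$, a palindromic product of $2n-1$ antisymmetric matrices. The matrix in (\ref{quad}) is thus antisymmetric and involves only $\Psi_2$, so it vanishes. Therefore $\prod_i(M+w_i)=0$.

Finally, by anticommutation and (\ref{ric}),
$$\tr M=-\sum_\beta\lambda_\beta v_\beta^TJa^{-1}v_\beta=-\iota\big(\Tr(\Gamma_tQ)\big)=\iota\langle\nabla\log D(0),t\rangle.$$
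We conclude by Proposition \ref{alg}, iii) with $n=2m$, and then i).
\end{proof}

\section{Description of the factors}

We begin with factorizations into matrices of rank one, and then turn to arbitrary factors. The first result is a characterization of the Gaussian law.

\begin{theorem}\label{two}
Let $\xi$ and $\eta$ be symmetric vectors with different laws. If $\omega_\eta(\theta)-\omega_\xi(\theta)$ has rank at most $n$ for all $\theta\in-\Omega$, then $\nu(\xi)\leq n$ and $\nu(\eta)\leq n$.
\end{theorem}

\begin{proof}
The function $h=\log(L_\eta/L_\xi)$ is not constant, so the largest rank $m$ of its gradient satisfies $1\leq m\leq n$. We may suppose $m<r$. Let $\theta$ be regular, and take $u\in K$ and $w\in K^\perp$. Denote by $\partial_1,\partial_2,\partial_3$ the derivatives in the directions $uu^T$, $ww^T$ and $uw^T+wu^T$. Both $L_\xi$ and $L_\eta=L_\xi\exp h$ are annihilated by $4\partial_1\partial_2-\partial_3^2$, because they are Laplace transforms of matrices of rank at most one.

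At the point $\theta+t$, with $t\in V(K)$ small, Proposition \ref{leaf} gives
$$\partial_1h=\partial_3h=\partial_1\partial_2h=0,\qquad\partial_2h=w^Taw,\qquad\partial_3^2h=2(Q_t(uw^T),uw^T).$$
It follows that $4\,\partial_1L_\xi\,\partial_2h=L_\xi\,\partial_3^2h$. We take $t=zuu^T$ and put $f(z)=u^T\omega_\xi(\theta+zuu^T)u$. The last relation reads
\begin{equation}\label{Qf}
(Q_t(uw^T),uw^T)=2f(z)\,w^Taw .
\end{equation}
By polarization in $w$, we get $u^TQ_t(uw^T)=2f(z)\,w^Ta$. We differentiate (\ref{Qf}) in $z$ by means of (\ref{ric}) and obtain
$$2f'(z)\,w^Taw=\big(u^TQ_t(uw^T)\big)\,a^{-1}\big(u^TQ_t(uw^T)\big)^T=4f(z)^2\,w^Taw .$$
Choosing $w$ with $w^Taw\neq0$, we find $f'=2f^2$. As $f$ is the derivative of $\log L_\xi(\theta+zuu^T)$, this gives for small $z$
$$\E\exp\big(z(u^T\xi^\theta)^2\big)=(1-2f(0)z)^{-1/2}.$$
The symmetric variable $u^T\xi^\theta$ is therefore Gaussian for every $u\in K$, so that $\nu(\xi^\theta)\leq m$. Regular points are dense, and (\ref{nu2}) gives $\nu(\xi)\leq m$. The same argument applies to $\eta$.
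\end{proof}

\begin{theorem}\label{unique}
Let $\xi_1,\dots,\xi_k$ and $\eta_1,\dots,\eta_k$ be two samples such that
$$\sum_{i=1}^k\xi_i\xi_i^T\eqd\sum_{i=1}^k\eta_i\eta_i^T .$$
After renumbering each sample, there exists $n\in\{0,\dots,k\}$ such that $\xi_i\eqd\eta_i$ for $i>n$, while $\nu(\xi_i)\leq2n-2$ and $\nu(\eta_i)\leq2n-2$ for $i\leq n$.

In particular, if $\nu(\xi_i)>2k-2$ for all $i$, then the two samples have the same laws up to order.
\end{theorem}

\begin{proof}
Laplace transforms do not vanish on $-\Omega$, so a law which occurs in both samples can be cancelled. We are left with two samples of size $n$, with no law in common, whose scatter matrices have the same law. For every $\theta$,
$$\prod_{i=1}^n(T+\widehat\omega_{\xi_i})=\prod_{p=1}^n(T+\widehat\omega_{\eta_p}).$$
Fix $i\leq n$ and take $T=-\widehat\omega_{\xi_i}$. We obtain $\prod_p(\widehat\omega_{\eta_p}-\widehat\omega_{\xi_i})=0$. Proposition \ref{alg}, i), applied to the first partial product which vanishes, shows that $\rank(\omega_{\eta_p}-\omega_{\xi_i})\leq2n-2$ for some $p$. By $(*)$, one index $p$ serves for all $\theta$. Theorem \ref{two} then gives $\nu(\xi_i)\leq2n-2$. The two samples play the same role.
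\end{proof}

From now on, $\xi_1,\dots,\xi_k$ is a sample, and $X$, $Y$ are independent random elements of $V$ such that
\begin{equation}\label{fact}
X+Y\eqd S .
\end{equation}
Nothing is assumed on their signs or ranks.

\begin{theorem}\label{partial}
For any sample and any decomposition (\ref{fact}), there exist $I\subset\{1,\dots,k\}$, a subspace $K$ of codimension at most $2k^2$ and $c\in V(K)$ such that
$$X_K\eqd(S_I)_K+c,\qquad Y_K\eqd(S_{I^c})_K-c .$$
\end{theorem}

\begin{proof}
Choose $x_0$ and $y_0$ in the supports of $X$ and $Y$. The sum of the two supports lies in the support of $S$. Hence
$$X'=X+y_0,\qquad Y'=Y+x_0,\qquad s_0=x_0+y_0$$
lie in $\overline\Omega$ and have rank at most $k$. Write $s_0=\sum_{i=k+1}^{2k}b_ib_i^T$ and extend the sample by the vectors $\xi_i=\pm b_i$, $k<i\leq2k$, with independent random signs. Then $X'+Y'\eqd S+s_0$, so that
$$P_{X'}P_{Y'}=\prod_{i=1}^{2k}(T+\widehat\omega_i).$$
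By Proposition \ref{alg}, ii) and i), and by $(*)$, there is a set $I'\subset\{1,\dots,2k\}$, with complement $I''$, such that the gradient of
$$h=\log L_{X'}-\sum_{i\in I'}\log L_i=\sum_{i\in I''}\log L_i-\log L_{Y'}$$
has rank at most $2k^2$ on $-\Omega$.

Let $\theta$ be regular and $K_\theta=\ker\nabla h(\theta)$. By Proposition \ref{leaf}, i), the compressions to $K_\theta$ of $(X')^\theta$ and $(S_{I'})^\theta$ have the same Laplace transform near $0$, hence the same law. The same holds for $Y'$ and $S_{I''}$. We let $\theta\to0$ along a sequence for which $K_\theta$ converges to some $K$, and obtain
\begin{equation}\label{prime}
X'_K\eqd(S_{I'})_K,\qquad Y'_K\eqd(S_{I''})_K .
\end{equation}
The theorem follows with $I=I'\cap\{1,\dots,k\}$ and $c=\big(\sum_{i\in I'\setminus I}b_ib_i^T-y_0\big)_K$.
\end{proof}

Applied to the vectors $\tau_i$ of Section 2, this gives the following.

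\begin{corollary}
Let $s$ be given by (\ref{Xi}), and let $k$ be the number of nonzero $u_i$. For every convolution factor of $\exp(-\tr x)R_s(dx)$, there is a subspace of codimension at most $2k^2$ on which its compression is a translate of that of a Riesz distribution $\exp(-\tr x)R_{s'}(dx)$. The parameter $s'$ is obtained by replacing some of the $u_i$ by $0$.
\end{corollary}

To remove the compression, we first control the ranks of the factors.

\begin{proposition}\label{ranks}
Suppose that $\nu(\xi_i)>2k^2+3k$ for all $i$. In any decomposition (\ref{fact}), there exist $c\in V$ and integers $j,l\geq0$ with $j+l=k$ such that $X-c$ and $Y+c$ lie in $\overline\Omega$ and have ranks at most $j$ and $l$.
\end{proposition}

\begin{proof}
We keep the notation of the previous proof and replace $K$ by $K\cap\ker s_0$, which has codimension at most $2k^2+k$. Then (\ref{prime}) becomes $X'_K\eqd(S_I)_K$ and $Y'_K\eqd(S_{I^c})_K$. Put $j=|I|$ and $l=k-j$. Below, $x$ and $y$ denote points of the supports of $X'$ and $Y'$. We have $\rank x_K\leq j$ and $\rank y_K\leq l$, and we call $x$ or $y$ \emph{full} when equality holds. We call $x$ and $y$ \emph{transverse} when the ranges of $x_K$ and $y_K$ meet only in $0$.

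No $(\xi_i)_K$ is concentrated on a subspace of dimension at most $2k$, since (\ref{nu1}) would then give $\nu(\xi_i)\leq2k^2+3k$. So for any subspace of $K$ of dimension at most $2j$, the $l$ vectors $(\xi_i)_K$, $i\in I^c$, are linearly independent modulo this subspace with positive probability. Consequently, for any two points $x$, $x'$ there is a full $y$ transverse to both. The same holds with the two factors exchanged.

Write $x=UU^T$ and rotate the columns of $U$. This gives $x=x^\flat+x^\sharp$, where $x^\sharp\in V(K^\perp)$ and $x^\flat$ is a sum of $\rank x_K$ terms $vv^T$ whose vectors $v_K$ are linearly independent. Fix such a decomposition for every $x$ and every $y$. If $x$ and $y$ are transverse, the range of $x^\flat+y^\flat$ has dimension $\rank x_K+\rank y_K$ and meets $K^\perp$ only in $0$. Moreover $x^\sharp+y^\sharp-s_0\in V(K^\perp)$. The sum of these two matrices is $x+y-s_0$, which lies in the support of $S$. As their ranges are independent, their signatures add, and
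\begin{equation}\label{sharp}
x^\sharp+y^\sharp-s_0\in\overline\Omega,\qquad\rank(x^\sharp+y^\sharp-s_0)\leq k-\rank x_K-\rank y_K .
\end{equation}
In particular, $x^\sharp+y^\sharp=s_0$ when $x$ and $y$ are full and transverse. By the previous paragraph, $x^\sharp$ has the same value $c_0$ for all full $x$, and $y^\sharp=s_0-c_0$ for all full $y$.

Now let $x$ be arbitrary, and take a full $y$ transverse to it. By (\ref{sharp}), the matrix $x-c_0=x^\flat+(x^\sharp-c_0)$ lies in $\overline\Omega$ and has rank at most $j$. In the same way, $y-s_0+c_0$ lies in $\overline\Omega$ and has rank at most $l$ for every $y$. We take $c=c_0-y_0$.
\end{proof}

We can now prove the main result. As usual, a law is indecomposable if it is not a point mass and is not the convolution of two laws which are not point masses.

\begin{theorem}\label{main}
Let $k\geq2$, and let $\xi_1,\dots,\xi_k$ be a sample with $\nu(\xi_i)>k^4$ for all $i$. If $X$ and $Y$ are independent and $X+Y\eqd S$, then there exist $I\subset\{1,\dots,k\}$ and $c\in V$ such that
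$$X\eqd c+\sum_{i\in I}\xi_i\xi_i^T,\qquad Y\eqd-c+\sum_{i\notin I}\xi_i\xi_i^T .$$
The laws of the $\xi_i\xi_i^T$ are indecomposable. Up to order and translations, they form the only finite factorization of the law of $S$ into indecomposable laws.
\end{theorem}

\begin{proof}
\emph{Step 1: reduction.} We have $k^4\geq2k^2+3k$. By Proposition \ref{ranks}, we may suppose that $X$ and $Y$ lie in $\overline\Omega$ and have ranks at most $j$ and $l$, with $j+l=k$ and $j\leq l$. By Proposition \ref{alg}, ii) and i), and by $(*)$, there is a set $I$ of $j$ indices such that the gradient of
$$h=\log L_X-\sum_{i\in I}\log L_i$$
has maximal rank $m\leq2jl$. If $m=0$, then $h=0$, and so $X\eqd S_I$ and $Y\eqd S_{I^c}$.

We suppose $m\geq1$ and derive a contradiction. Since $m\leq k^2/2$ and $j\leq k/2$, we have $m<r$ and
$$N:=4mj+2m^2\leq k^3+k^4/2\leq k^4 .$$
By (\ref{nu2}), there is a nonempty open set $O\subset-\Omega$ on which $\nu(\xi_i^\theta)>N$ for all $i$. We fix a regular point $\theta\in O$ and use the notation of Proposition \ref{leaf}.

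\emph{Step 2: a product of Laplace transforms is the inverse of a determinant.} We apply Proposition \ref{link} at the points $\theta+t$, for $t$ in a small ball of $V(K)$, and then use $(*)$. This gives $i_1,\dots,i_{2m}\in I$ such that the gradient of
$$t\longmapsto\log D(t)+\sum_{\alpha=1}^{2m}\log L_{i_\alpha}(\theta+t)$$
has rank at most $4m(j-1)$ on this ball. Apply Proposition \ref{leaf}, i) to this function, at a regular point $t_0$ with $\theta+t_0\in O$, and replace $\theta$ by $\theta+t_0$. We obtain a subspace $K'\subset K$, of codimension at most $m+4m(j-1)=4mj-3m$ in $\R^r$, such that
\begin{equation}\label{det}
\prod_{\alpha=1}^{2m}\frac{L_{i_\alpha}(\theta+t)}{L_{i_\alpha}(\theta)}=\frac1{D(t)}\qquad\text{for small }t\in V(K').
\end{equation}

\emph{Step 3: independence.} For $u\in K'$, let
$$K_u=\{u'\in K':\ (Q(uw^T),u'w'^T)=0\ \text{ for all }w,w'\in K^\perp\}.$$
This subspace has codimension at most $m^2$ in $K'$. For $t\in V(K_u)$ we have $\Gamma_{uu^T}Q\Gamma_t=0$, and so
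$$(\mathrm{Id}-\Gamma_{zuu^T}Q)(\mathrm{Id}-\Gamma_tQ)=\mathrm{Id}-\Gamma_{zuu^T+t}\,Q .$$
Hence $D(zuu^T+t)=D(zuu^T)D(t)$.

For $z$ in a small interval around $0$, consider the sample of size $2m$ in $K_u$ whose laws are those of the vectors
$$\big(\xi_{i_\alpha}^{\theta+zuu^T}\big)_{K_u},\qquad1\leq\alpha\leq2m.$$
By (\ref{det}), the Laplace transform of its scatter matrix is $1/D(t)$ near $0$, whatever the value of $z$. For $z=0$, inequality (\ref{nu1}) shows that each of these vectors has non-Gaussian dimension greater than
$$N-(4mj-3m+m^2)=m^2+3m>2(2m)-2 .$$
By Theorem \ref{unique}, the laws for any $z$ are a permutation of the laws for $z=0$. They depend continuously on $z$, so they do not depend on $z$.

Put $\zeta=(\xi_{i_1}^\theta)_{K'}$. We have shown that, for bounded measurable $f$ and small $z$,
$$\E\big[f(\zeta_{K_u})\exp(z(u^T\zeta)^2)\big]=\E f(\zeta_{K_u})\ \E\exp(z(u^T\zeta)^2).$$
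Thus $\zeta_{K_u}$ is independent of $(u^T\zeta)^2$, for every $u\in K'$.

\emph{Step 4: a Gaussian projection.} For $u\in K'$, put
$$\kappa(u)=\log\E\exp(u^T\zeta),\qquad g(u)=\kappa(u)-\tfrac12\E(u^T\zeta)^2 .$$
These functions are analytic on $K'$, and $g(0)=0$, $\nabla g(0)=0$. Since $\zeta$ is symmetric,
$$\nabla^2g(u)+\nabla\kappa(u)\nabla\kappa(u)^T=\frac{\E[\zeta\zeta^T\cosh(u^T\zeta)]}{\E\cosh(u^T\zeta)}-\E[\zeta\zeta^T].$$
By Step 3, the quadratic form on the right vanishes on $K_u$, so its rank is at most $2m^2$. The Hessian of $g$ therefore has rank at most $2m^2+1$ everywhere. By Proposition \ref{leaf}, iii), $g$ vanishes on a subspace of codimension at most $2m^2+1$ in $K'$. The projection of $\zeta$ on this subspace is Gaussian, and
$$\nu(\xi_{i_1}^\theta)\leq4mj-3m+2m^2+1\leq N .$$
This contradicts $\theta\in O$, and proves the first assertion.

Proposition \ref{ranks}, applied to a sample of size one, shows that $\xi_i\xi_i^T$ is indecomposable. In a factorization of the law of $S$ into indecomposable laws, the first factor is therefore a translate of the law of a single $\xi_i\xi_i^T$. The product of the other factors is a translate of the law of the remaining sum, and uniqueness follows by induction on $k$.
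\end{proof}

In infinite dimension the bounds disappear.

\begin{corollary}
Let $\xi_1,\dots,\xi_k$ be independent symmetric vectors of a separable real Hilbert space $H$. Suppose that none of them has a Gaussian projection on a closed subspace of finite codimension. If $X$ and $Y$ are independent self-adjoint Hilbert--Schmidt operators with $X+Y\eqd\sum_i\xi_i\otimes\xi_i$, then $X\eqd c+\sum_{i\in I}\xi_i\otimes\xi_i$ for some set $I$ and some constant operator $c$.
\end{corollary}

\begin{proof}
Let $H_r$ be increasing subspaces of dimension $r$ with dense union. We claim that $\nu((\xi_i)_{H_r})\to\infty$. Otherwise there is an $n$ such that, along a subsequence, $\xi_i$ has a Gaussian projection on the orthogonal complement $K_r$ in $H_r$ of orthonormal vectors $f_{r,1},\dots,f_{r,n}$. We may suppose that these converge weakly to $f_1,\dots,f_n$. If $u$ is orthogonal to $f_1,\dots,f_n$, then $\Pi_{K_r}u\to u$, so that $\langle u,\xi_i\rangle$ is Gaussian. This contradicts the hypothesis.

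For large $r$, we can thus apply Theorem \ref{main}, or Proposition \ref{ranks} if $k=1$. We get $X_{H_r}\eqd(S_I)_{H_r}+c_r$, with the same $I$ for infinitely many $r$. The $c_r$ are compressions of one another, and they are bounded in Hilbert--Schmidt norm by tightness. They therefore converge to some $c$, and $X\eqd S_I+c$.
\end{proof}

\begin{remark}
{\rm
a) A hypothesis on Gaussian projections is needed in every dimension. For $p,q>0$, the convolution $R_{(p,\frac12,\dots,\frac12)}\star R_{(q,\frac12,\dots,\frac12)}$ of two Riesz measures of rank one depends only on $p+q$.

\smallskip
b) The bound in Theorem \ref{main} must grow with $k$. Let $l=k-1\leq r$, let $F$ be a subspace of dimension $l$, and give all the $\xi_i$ the density proportional to $|v_F|^2\exp(-|v|^2/2)$. Their characteristic function is $(1-|v_F|^2/l)\exp(-|v|^2/2)$, so that $\nu(\xi_i)=k-1$. With $\Sigma=(e-2\theta)^{-1}$, we have
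$$L_S(\theta)=(\det\Sigma)^{1/2}\cdot(\det\Sigma)^{l/2}(\tr\Sigma_F/l)^k .$$
The zonal polynomials $C_\lambda$ of degree $k$ on $V(F)$ are nonnegative on positive matrices, and their sum is $\tr^k$. If $W$ is Wishart with $l$ degrees of freedom and covariance $\Sigma$, then $\E\,C_\lambda(W_F)=2^k(l/2)_\lambda C_\lambda(\Sigma_F)$, with $(l/2)_\lambda>0$ (\cite{Mu}, Section 7.2). The second factor of $L_S$ is therefore the Laplace transform of the standard Wishart law with $l$ degrees of freedom, multiplied by the density
$$l^{-k}\sum_\lambda\frac{C_\lambda(W_F)}{2^k(l/2)_\lambda}.$$
So $S$ has a Wishart factor of rank one. This factor is not a translate of a partial sum, as one sees by taking $\theta$ proportional to $e$. The best bound in Theorem \ref{main} thus lies between $k-1$ and $k^4$. We do not know its order, nor whether the bound in Theorem \ref{unique} must grow with $k$.

\smallskip
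c) The order $k^2$ in Theorem \ref{partial} is optimal. Let $j\geq4$ be even, $l\geq1$ and $r\geq jl$. Let $Z$ be an $r\times j$ matrix with independent $N(0,\Sigma)$ columns, and cut its first $jl$ rows into square blocks $Z_1,\dots,Z_l$. Fix an orthogonal matrix $J_0$ of order $j$ with $J_0^2=-\mathrm{Id}$, and put
$$\ell(Z)=\big(\tr Z_b+\sqrt{-1}\,\tr(Z_bJ_0)\big)_{1\leq b\leq l}\in\mathbb C^l .$$
The law of $Z$ is invariant under $Z\mapsto Z\exp(zJ_0)$, so $\ell(Z)$ is a circular complex Gaussian vector. Its covariance $C(\Sigma)$ is linear in $\Sigma$ and preserves positivity. Moreover $C(e)=2j\,\mathrm{Id}$ and $\tr C(\Sigma)=2\tr(\Pi\Sigma)$, where $\Pi$ projects on the first $jl$ coordinates.

Let $X=ZZ^T$, where $Z$ is standard Gaussian and conditioned on $\ell(Z)=0$. Let $Y=\sum_{b=1}^l\eta_b\eta_b^T$, where the joint law of the $\eta_b$ is the standard Gaussian law weighted by the mixed discriminant of the matrices $C(\eta_b\eta_b^T)$. This weight is nonnegative. We use the density of $\ell(Z)$ at $0$ for $X$, and multilinearity for $Y$. With $\Sigma=(e-2\theta)^{-1}$, this gives
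$$L_X(\theta)=(\det\Sigma)^{j/2}\,\frac{\det C(e)}{\det C(\Sigma)},\qquad L_Y(\theta)=(\det\Sigma)^{l/2}\,\frac{\det C(\Sigma)}{\det C(e)} .$$
Taking $X$ and $Y$ independent, we obtain a decomposition of the scatter matrix of $k=j+l$ standard Gaussian vectors, with $\E X=je-\frac2j\Pi$.

Suppose that $X_K\eqd(S_I)_K+c$. Then $c=0$, because $X_K$ and $(S_I)_K$ are positive and have $0$ in their supports. Comparing means, we get $j-\frac2j|\Pi u|^2=|I|$ for every unit vector $u\in K$. As $j\geq4$, this forces $\Pi u=0$. Hence $\codim K\geq jl$, which equals $k^2/4$ when $j=l$.
}
\end{remark}

\end{document}
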